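# EDGEWORTH EXPANSIONS FOR NONSMOOTH EQUIVARIANT M-ESTIMATORS: THE CRITICAL HÖLDER EXPONENTS

Claude

*Autonomous unpublished manuscript*

**Key Words:** M-estimators, Edgeworth expansions, Nonsmooth psi functions, Nonconvex criteria, Selection of roots, Transformation models, Total variation.

**Mathematics subject classification:** primary 62E20; secondary 62F12, 62F35.

**Abbreviated Title:** Critical Smoothness for Edgeworth Expansions.

## 1. INTRODUCTION

Clarke (1986) showed that corners in a psi function need not prevent Fréchet differentiability of an M-functional. His closing paragraphs turn to Edgeworth expansions, and to the common practice of proving asymptotic results for smooth psi functions and then using them for nonsmooth ones. For Edgeworth expansions the discrepancy is large. The classical proofs (Pfanzagl 1973, Bhattacharya and Ghosh 1978) use one more derivative for each additional term, while many robust proposals do not have one continuous derivative.

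This paper determines how far the practice is valid in transformation models, such as those of location, scale, linear regression and scatter. Let $X_1,\dots,X_n$ be independent with distribution $F$. An estimator $T_n$ of an $r$-dimensional parameter $\theta$ is either a root near $\theta$ of

$$S(t)=\sum_{i=1}^n\psi(X_i,t)=0, \tag{1.1}$$

or, when $\psi$ is the gradient of a loss $\rho$, the minimizer on a fixed neighbourhood of $\theta$ of

$$M(t)=\sum_{i=1}^n\rho(X_i,t). \tag{1.2}$$

A $k$-term Edgeworth expansion is a relation

$$P\{\sqrt n(T_n-\theta)\in A\}=\int_A\phi_V(w)\Big(1+\sum_{j=1}^k n^{-j/2}Q_j(w)\Big)dw+o(n^{-k/2}), \tag{1.3}$$

where $\phi_V$ is the centred normal density with covariance $V$ and the $Q_j$ are polynomials.

We assume that $\psi$ is equivariant with moments of all orders, that $F$ is smooth under the group, that the population Jacobian is nonsingular (positive definite for minimizers), and that a condition of Cramér type holds. The regularity of $\psi$ in $t$ is measured by an exponent $\alpha\in(0,1)$. Hölder functions of order $\alpha$ have exponent $\alpha$, the usual functions with jumps have exponent $1/2$, and Lipschitz functions have every exponent below 1. No monotonicity or convexity is assumed, and $\psi$ may be nowhere differentiable in $t$. Put

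$$\gamma=\frac{\alpha}{1-\alpha}.$$

Under these conditions we prove the following.

(a) For every selection of a root near $\theta$, the expansion obtained by smoothing $\psi$ and passing to the limit in the coefficients is valid on convex sets. Its remainder is $O(n^{-\beta})$ for every $\beta<\gamma/2$.

(b) For the minimizer the exponent doubles. The expansion is valid in total variation, with remainder $O(n^{-\beta})$ for every $\beta<\gamma$.

(c) For each $\alpha$ there is an example in which the minimizer has no expansion in powers of $n^{-1/2}$ with remainder $o(n^{-\gamma})$, and some root has none with remainder $o(n^{-\gamma/2})$.

Thus (1.3) holds throughout this class of problems **if and only if**

$$\alpha>\frac{k}{k+2}\quad\text{for minimizers},\qquad \alpha>\frac{k}{k+1}\quad\text{for arbitrary roots}. \tag{1.4}$$

Less than one derivative therefore suffices for any given number of terms. For minimizers the normal approximation has error $O(n^{-1/2})$ when $\alpha>1/3$, and this can fail when $\alpha<1/3$.

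Earlier work on nonsmooth scores has mostly used special structure. For a real parameter and monotone $\psi$, the distribution of the root is read off from that of $S(t)$ (Huber 1964; see also Bentkus, Bloznelis and Götze 1997). De Angelis, Hall and Young (1993) and Portnoy (2012) treat $L_1$ regression and regression quantiles. Phillips (1991) proposed formal calculation with generalized functions, and Franguridi, Gafarov and Wüthrich (2020) found bias terms for quantile estimators which that calculation misses. For general Lipschitz scores, Shao and Zhang (2022) obtain a normal approximation of nearly the order $n^{-1/2}$.

Closest in method are the density formulae of Field (1982), Skovgaard (1990), Jensen and Wood (1998), and Almudevar, Field and Robinson (2000), the last of which covers Huber's Proposal 2. These works do not require equivariance, but their formulae involve the derivative of $\psi$.

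Our proof applies such a formula to $\psi$ smoothed at a scale $\delta$ slightly above $n^{-1/(2-2\alpha)}$. Every local root lies within $2\delta$ of the smoothed root, which gives an error $\sqrt n\,\delta$ after standardization. The main step shows that for the minimizer the error in distribution is essentially the square of this. It uses the fact that the displacement of a minimizer is a derivative, with respect to the observations, of the change in the minimum value. Integration by parts in a smooth component of $F$ is a known device; see Bally and Caramellino (2016). The exponent $1/3$ has an analogue in the theory of energy conservation for rough flows (Onsager 1949, Constantin, E and Titi 1994).

Section 2 gives the conditions and an expansion for the smoothed equations, which is proved in the appendix. Section 3 compares the smoothed and original solutions. Statements (a) and (b) are proved in section 4, and (c) is proved with the examples in section 5.

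## 2. DEFINITIONS AND CONDITIONS B

The parameter space is an $r$-dimensional Lie group acting measurably on the observation space. Write $s\circ t$ for the product and $sx$ for the action. The psi function is equivariant:

$$\psi(x,t)=\psi_0(t^{-1}x)$$

for a measurable function $\psi_0$ with values in $\mathbb R^r$.

On replacing $X$ by $\theta^{-1}X$ we may take $\theta$ to be the identity. Any smooth chart identifies a neighbourhood of it with a neighbourhood of $0\in\mathbb R^r$. Sums, norms and derivatives refer to this chart, and $U_a$ is the open ball of radius $a$ about 0. Let $J(t)$ be the inverse transpose of the Jacobian of $v\mapsto t\circ v$ at $v=0$.

For a closed ball $D$ about 0 put

$$\Psi(x)=\sup_{t\in D}|\psi(x,t)|,\qquad u(x,t,d)=\sup_{s\in D,\ |s-t|\le d}|\psi(x,s)-\psi(x,t)|.$$

These suprema are assumed measurable.

**Conditions B.**

$B_0$: The function $\lambda(t)=E\psi(X,t)$ vanishes at 0, and its Jacobian $H$ at 0 is nonsingular.

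$B_1$: For $s\in D$ the distribution $F_s$ of $sX$ has a positive density $f_s$ with respect to $F$, infinitely differentiable in $s$. Each partial derivative of $\log f_s$ of positive order has absolute moments of all orders under $F_s$, bounded for $s\in D$.

$B_2$: $E\Psi(X)^q<\infty$ for every $q$.

$B_3$: For every $q\ge2$ there is a constant $C_q$ such that, for $t\in D$ and $0<d\le1$,

$$E\{u(X,t,d)/d\}^q\le C_q\,d^{-2(1-\alpha)(q-1)}.$$

$B_4$: $F$ dominates a positive multiple of the distribution of $\Gamma(Y,Z)$, where $\Gamma$ is measurable, $Y$ is uniform on $[0,1]$, and $Z$ is a random element independent of $Y$. The function

$$h(y,z,t)=\psi(\Gamma(y,z),t)-\psi(\Gamma(0,z),t)$$

has continuous derivatives up to order three in $(y,t)\in[0,1]\times D$, bounded uniformly in $z$. The matrix $E[\partial_yh\,\partial_yh']$, evaluated at $(Y,Z,0)$, is nonsingular.

The last condition is used only for minimizers.

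$B_5$: There is a measurable $\rho(x,t)$, Lipschitz in $t\in D$ for each $x$, with $\nabla_t\rho(x,t)=J(t)\psi(x,t)$ for almost every $t$. The matrix $H$ is positive definite.

**Remark 2.1:** Condition $B_3$ holds if $u(x,t,d)\le c(x)d^\alpha$ and $c(X)$ has moments of all orders. For bounded $\psi$ and $\alpha\le1/2$ it is enough that $Eu^2\le Cd^{2\alpha}$. The case $\alpha=1/2$ of this inequality occurs among the conditions of Huber (1967), and allows jumps.

**Remark 2.2:** Condition $B_4$ takes the place of Cramér's condition. It asks that $\psi$ vary smoothly along some curves in the observation space. The linear central part of the usual robust scores is sufficient. Scores with a lattice component, such as those of regression quantiles with an intercept, are excluded.

**Remark 2.3:** The gradient relation in $B_5$ says that $\psi(x,t)$ is the gradient of $v\mapsto\rho(x,t\circ v)$ at 0. In location and regression problems $J=I$. Under $B_5$ the matrix $H$ is a Hessian, hence symmetric. Also $\rho(sx,s\circ t)-\rho(x,t)$ is constant in $t$ near 0, since its gradient vanishes almost everywhere.

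**Definition 2.1:** *A point $\tau$ is a generalized root of (1.1) if 0 lies in the closed convex hull of $S(W)$ for every neighbourhood $W$ of $\tau$.*

For continuous $\psi$ these are the ordinary roots.

**Definition 2.2:** *A quantity is negligible if it is $O(n^{-L})$ for every $L$. An event has overwhelming probability if its complement has negligible probability.*

The values of a statistic on an event of negligible probability will not matter. We write $\mathcal L$ for distribution and $\|\cdot\|_{TV}$ for the total variation norm.

**Lemma 2.1:** *Let $q>1$, and suppose $\|g(t^{-1}X)\|_{L^q}\le K$ for $t$ in a small ball about 0. Then $t\mapsto Eg(t^{-1}X)$ is infinitely differentiable in that ball, and its derivatives of order $j$ are bounded by $C_{j,q}K$.*

*Proof.* With $s=t^{-1}$ the expectation is $\int gf_s\,dF$. Hölder's inequality under $F_s$ and $B_1$ give $\int|g||\partial^jf_s|\,dF\le C_{j,q}K$. Since this holds for all orders, Sobolev's inequality in $s$ gives local integrable majorants, and we may differentiate under the integral. ∎

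In particular $\lambda$ is smooth.

Fix an even, infinitely differentiable, compactly supported probability density $\kappa$ on $\mathbb R^r$. Let $A(s)$ be the transposed Jacobian at 0 of $v\mapsto s^{-1}\circ v\circ s$. Define

$$\psi_\delta(x,t)=\int\kappa(v)A(\delta v)\,\psi(x,t\circ\delta v)\,dv. \tag{2.1}$$

This is again a function of $t^{-1}x$. Under $B_5$, the chain rule shows that

$$\rho_\delta(x,t)=\int\kappa(v)\rho(x,t\circ\delta v)\,dv$$

has gradient $J(t)\psi_\delta(x,t)$. Apart from this relation, we use only that $A$ is smooth and $A(0)=I$. The symbols $S_\delta$, $M_\delta$ and $\lambda_\delta$ refer to the smoothed functions.

Changing variables writes (2.1) as $\int k_\delta(t,s)\psi(x,s)\,ds$. The kernel vanishes for $|s-t|>C\delta$, and its $t$-derivatives of order $j$ are $O(\delta^{-r-j})$. Its integral over $s$ is $I+O(\delta^2)$ and does not depend on $t$. Consequently, for $j\ge1$,

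$$|\psi_\delta-\psi|\le Cu(x,t,C\delta)+C\delta^2\Psi(x),\qquad |\partial_t^j\psi_\delta|\le C_j\delta^{-j}u(x,t,C\delta). \tag{2.2}$$

Since $\kappa$ is even, $\lambda_\delta-\lambda$ and each of its derivatives are $O(\delta^2)$. Thus $\lambda_\delta$ has a root $\theta_\delta=O(\delta^2)$. Let $H_\delta$ be its Jacobian there, let $\Sigma_\delta$ be the covariance of $\psi_\delta(X,\theta_\delta)$, and put $V_\delta=H_\delta^{-1}\Sigma_\delta (H_\delta^{-1})'$. By (2.2) and $B_3$,

$$V_\delta\to V=H^{-1}\,\mathrm{Cov}\,\psi(X,0)\,(H^{-1})'\qquad(\delta\to0).$$

The limit is nonsingular by $B_4$.

In the general proofs we take $H=I$. For roots this is achieved by multiplying $\psi$ and $\psi_\delta$ by $H^{-1}$, and for minimizers by a linear change of coordinates. Fix $a>0$ sufficiently small, and then $\delta_0>0$ sufficiently small compared with $a$. In particular, on $U_{3a}$ and for $\delta\le\delta_0$,

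$$\|\partial_t\lambda_\delta-I\|\le1/8,\qquad \|J-I\|\le1/10 .$$

Let $T_\delta$ be the root of $S_\delta$ in $U_a$ if there is exactly one, and 0 otherwise.

Finally fix $0<\varepsilon<\alpha/2$ and put

$$N=N(\delta)=\delta^{-2(1-\alpha)}.$$

Call $(n,\delta)$ *admissible* if $\delta\le\delta_0$ and $N\le n^{1-\varepsilon}$. Then $1/\delta$ is bounded by a power of $n$. All estimates involving $\delta$ are uniform over admissible pairs, although constants may depend on $\varepsilon$.

**Theorem 2.1:** *Assume $B_0$–$B_4$. There are polynomials $Q_{j,\delta}$, independent of $n$ and $\varepsilon$, with the following properties. The polynomial $Q_{0,\delta}$ is 1, and $Q_{j,\delta}$ has degree at most $3j$, the parity of $j$, and coefficients $O(N^{(1+\varepsilon)j/2})$. For every $L$ and all sufficiently large $m$,*

$$\Big\|\mathcal L\{\sqrt n(T_\delta-\theta_\delta)\}-\phi_{V_\delta}\sum_{j=0}^mn^{-j/2}Q_{j,\delta}\Big\|_{TV}=O(n^{-L}) \tag{2.3}$$

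*uniformly over admissible pairs.*

For fixed $\delta$ the $Q_{j,\delta}$ are thus the ordinary Edgeworth polynomials of the smoothed estimator. The stated bounds on them diverge as $\delta\to0$. Their convergence will be deduced in section 4 from the comparison that follows.

## 3. COMPARISON OF SOLUTIONS TO THE SMOOTHED AND ORIGINAL EQUATIONS

Conditions $B_0$–$B_4$ are assumed throughout this section.

**Lemma 3.1:** *Let $0<\eta<1/2$. With overwhelming probability, for all $t\in U_{3a}$,*

$$\|n^{-1}\partial_tS_\delta(t)-I\|\le\tfrac14,\qquad |S(t)-S_\delta(t)|\le\tfrac12n\delta,\qquad |S_\delta(\theta_\delta)|\le n^{1/2+\eta}. \tag{3.1}$$

*Proof.* Suppose that $\xi_i$ are independent and identically distributed, with $E|\xi_i|^q\le C_qN^{q-1}$ for every $q\ge2$. The inequality of Rosenthal (1970) gives

$$E\Big|\sum_i(\xi_i-E\xi_i)\Big|^q\le C\{(nN)^{q/2}+nN^{q-1}\}\le Cn^{q-\varepsilon q/2}.$$

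Hence the average of the $\xi_i$ is within any fixed positive distance of its mean, with overwhelming probability.

Take a grid of mesh $d=n^{-K}\le\delta$, with $K$ large. By (2.2) and $B_3$, the preceding statement applies at each grid point to

$$\partial_t\psi_\delta(X_i,t),\qquad \delta^{-1}(\psi-\psi_\delta)(X_i,t),\qquad \delta^{-1}u(X_i,t,d).$$

Their means are respectively $\partial_t\lambda_\delta(t)$, $O(\delta)$ and $O(d^\alpha/\delta)=o(1)$. There are only polynomially many grid points, so the statement holds at all of them together.

The third variable controls the variation of $S$ between grid points. That of $S_\delta$ and $\partial_tS_\delta$ is at most $Cd\delta^{-2}\sum\Psi(X_i)$. This proves the first two bounds. The third follows from Rosenthal's inequality and $B_2$, since $S_\delta(\theta_\delta)$ has mean zero. ∎

**Lemma 3.2:** *Suppose that $n$ is large and that (3.1) holds with its right sides doubled.*

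*(i) $S_\delta$ is one-to-one on $U_{3a}$, with positive Jacobian determinant. For $|z|\le1$ the equation $S_\delta(t)=z$ has a solution within $Cn^{-1/2+\eta}$ of $\theta_\delta$.*

*(ii) Generalized roots exist in $U_a$, and all of them lie within $2\delta$ of $T_\delta$.*

*(iii) Under $B_5$, the point $T_\delta$ minimizes $M_\delta$ on $\bar U_{2a}$, every minimizer of $M$ on $\bar U_{2a}$ lies within $4\delta$ of $T_\delta$, and*

$$\sup_{\bar U_{2a}}|M-M_\delta|\le Cn\delta^2. \tag{3.2}$$

*Proof.* The map $t\mapsto t-(S_\delta(t)-z)/n$ has Lipschitz constant at most $1/2$. The contraction principle gives (i), and we also have

$$(s-t)'\{S_\delta(s)-S_\delta(t)\}\ge\tfrac12n|s-t|^2. \tag{3.3}$$

A generalized root $\tau$ has $|S_\delta(\tau)|\le n\delta$, so $|\tau-T_\delta|\le2\delta$. To obtain existence, take the ordinary convolution of $S$ with a smooth probability density of very small support. This field points outwards on the sphere of radius $4\delta$ about $T_\delta$, and so has a zero inside by Brouwer's theorem. As the support shrinks, any limit point of these zeros is a generalized root.

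Under $B_5$ put $d=|t-T_\delta|$. For almost every $t$,

$$(t-T_\delta)'\nabla M(t)\ge nd\Big\{\frac d2-\delta-\frac1{10}\Big(\frac{3d}2+\delta\Big)\Big\}.$$

The right side is positive for $d\ge4\delta$. Integration along almost every ray from $T_\delta$, followed by continuity, locates the minimizers of $M$. The same calculation without the terms in $\delta$ applies to $M_\delta$.

Lastly, $\nabla M(s)=J(t)S_\delta(t)+O(n\delta)$ for almost every $s$ within $C\delta$ of $t$. Thus

$$M(t\circ\delta v)-M(t)=(t\circ\delta v-t)'J(t)S_\delta(t)+O(n\delta^2).$$

Integrate against $\kappa$. Since $\int\kappa(v)(t\circ\delta v-t)\,dv=O(\delta^2)$ and $S_\delta=O(n)$, we obtain (3.2). ∎

Call a statistic $T$ *almost equivariant* if it lies in $\bar U_a$ with overwhelming probability and

$$P\{T(sX_1,\dots,sX_n)\ne s\circ T(X_1,\dots,X_n)\}$$

is negligible uniformly for $|s|\le n^{-1/2}$. The statistic may also depend on an independent random variable. Transforming the sample by $s$ replaces $S_\delta(t)$ by $S_\delta(s^{-1}\circ t)$, so Lemma 3.2(i) shows that $T_\delta$ is almost equivariant.

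Put

$$d_2(T,\tilde T)=\sup_g|Eg(\sqrt nT)-Eg(\sqrt n\tilde T)|,$$

where $g$ runs over the twice continuously differentiable functions which, together with their first and second derivatives, are bounded by 1. The next lemma uses the smoothing effect of equivariance, familiar from the convolution theorem of Hájek (1970).

**Lemma 3.3:** *If $T$ and $\tilde T$ are almost equivariant, then for every $L$*

$$\|\mathcal L(T)-\mathcal L(\tilde T)\|_{TV}\le C_L\{n^{2\varepsilon}d_2(T,\tilde T)+n^{-L}\}.$$

*Proof.* For a Borel set $A$ let $p(s)$ be the probability of $T\in A$ under $F_s$. A derivative of order $m$ of $\prod f_s(X_i)$, divided by that product, is a sum of products of terms $\sum_i\partial^j\log f_s(X_i)$ whose orders $j$ add to $m$. Each such term is $O(n^{j/2})$ in every $L^q$ norm under $F_s$. For $j=1$ this holds because the summands are centred, and for $j\ge2$ by the triangle inequality. Hence $|\partial^mp|\le C_mn^{m/2}$, uniformly in $A$.

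Take a smooth compactly supported function $\nu$ with integral 1 whose moments of orders $1,\dots,m-1$ vanish. With $\sigma=n^{-1/2-\varepsilon}$, Taylor's formula and almost equivariance give

$$P(T\in A)=\int\nu(v)p(\sigma v)\,dv+O(n^{-m\varepsilon})=Eg_A(T)+O(n^{-m\varepsilon}),$$

where $g_A(t)=\int\nu(v)1_A(\sigma v\circ t)\,dv$. The same formula holds for $\tilde T$.

The substitution $s=\sigma v\circ t$ shows that the derivatives of $g_A$ of order $j$ are $O(\sigma^{-j})$ on $U_{2a}$. Multiply $g_A$ by a fixed smooth function supported in $U_{2a}$ and equal to 1 on $\bar U_a$. As a function of $w=\sqrt n\,t$, the product has derivatives up to order two of size $O(n^{2\varepsilon})$. Now choose $m\ge L/\varepsilon$. ∎

**Theorem 3.1:** *Assume $B_0$–$B_5$, and let $T$ be a measurable minimizer of $M$ on $\bar U_a$. With overwhelming probability the minimizer is unique. For every $L$, uniformly over admissible pairs,*

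$$\|\mathcal L(T)-\mathcal L(T_\delta)\|_{TV}\le C_L(n^{1+3\varepsilon}\delta^2+n^{-L}). \tag{3.4}$$

*Proof.* We may suppose that $n\delta^2\le1$, since otherwise (3.4) is trivial. Such admissible pairs exist for all large $n$. Normalize $\rho$ so that $\rho(x,0)=0$.

By $B_4$ the sample can be generated using independent indicators $I_i$, of a fixed positive mean, which are independent of the pairs $(Y_i,Z_i)$. If $I_i=1$ then $X_i=\Gamma(Y_i,Z_i)$. Otherwise $X_i$ is drawn independently from the remaining part of $F$. Put

$$\ell(y,z,t)=\partial_y\rho(\Gamma(y,z),t),\qquad \ell_i(t)=\ell(Y_i,Z_i,t).$$

This derivative exists because $\rho(\Gamma(y,z),t)-\rho(\Gamma(0,z),t)$ is the line integral of $Jh$ from 0 to $t$. Its gradient in $t$ is $\nabla\ell=J\,\partial_yh$, which has bounded derivatives up to order two.

Let $b(y)=y(1-y)$ and

$$R(t)=\frac1n\sum_iI_i\,b(Y_i)\nabla\ell_i(t)\nabla\ell_i(t)'.$$

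The mean of $R(0)$ is positive definite by $B_4$. For a suitable $c>0$, the following event $E$ therefore has overwhelming probability: (3.1) holds with $\eta=\varepsilon$, $R(0)\ge2cI$, and

$$\Big|\sum_iI_i\,\partial_y(b\nabla\ell)(Y_i,Z_i,0)\Big|\le n^{1/2+\varepsilon}. \tag{3.5}$$

The summands in (3.5) are bounded, and they are centred because $b(0)=b(1)=0$.

Let $E_i$ be the same event for the sample in which $Y_i$ is replaced by an independent copy. It has overwhelming probability and does not depend on $Y_i$. Changing $Y_i$ alters $S_\delta$, $\partial_tS_\delta$, $nR$ and the sum in (3.5) by $O(1)$, and alters $S-S_\delta$ by $O(\delta^2)$. Hence on $E_i$, for every value of $Y_i$, Lemma 3.2 applies, (3.5) holds with its right side doubled, and

$$|T_\delta|\le Cn^{-1/2+\varepsilon},\qquad R(T_\delta)\ge cI.$$

Consider the difference of minimum values

$$\Delta=\min_{\bar U_a}M-\min_{\bar U_a}M_\delta .$$

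On $E_i$ we have $|\Delta|\le Cn\delta^2$ by (3.2). Write $\partial_i$ for differentiation in $Y_i$. Both minima are Lipschitz in $Y_i$, and so are differentiable almost everywhere.

At a point of differentiability, $\partial_i\min M=I_i\ell_i(\tau)$ for *every* minimizer $\tau$. Indeed $M(\tau)-\min M$, as a function of $Y_i$ with $\tau$ fixed, is nonnegative and vanishes there. Likewise

$$\partial_i\min M_\delta=I_i\int\kappa(v)\ell_i(T_\delta\circ\delta v)\,dv=I_i\ell_i(T_\delta)+O(\delta^2).$$

Since $|T-T_\delta|\le4\delta$, almost surely on $E_i$

$$\partial_i\Delta=I_i\nabla\ell_i(T_\delta)'(T-T_\delta)+O(\delta^2). \tag{3.6}$$

Let $E_*=\bigcap_iE_i$. Almost surely on $E_*$, two minimizers $\tau,\tilde\tau$ satisfy $\ell_i(\tau)=\ell_i(\tilde\tau)$ whenever $I_i=1$. For these $i$ we get $\nabla\ell_i(T_\delta)'(\tau-\tilde\tau)=O(\delta|\tau-\tilde\tau|)$. Together with $R(T_\delta)\ge cI$, this forces $\tau=\tilde\tau$ for large $n$. By Lemma 3.2(iii) the same point is the unique minimizer on $\bar U_{2a}$. Remark 2.3 now shows that $T$ is almost equivariant.

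Take $g$ as in the definition of $d_2$, and set

$$w_i=I_i\,b(Y_i)\,\nabla g(\sqrt nT_\delta)'R(T_\delta)^{-1}\nabla\ell_i(T_\delta).$$

By (3.6),

$$\sum_iw_i\,\partial_i\Delta=n\nabla g(\sqrt nT_\delta)'(T-T_\delta)+O(n\delta^2).$$

Taylor's formula therefore gives, on $E_*$,

$$g(\sqrt nT)-g(\sqrt nT_\delta)=n^{-1/2}\sum_iw_i\,\partial_i\Delta+O(n\delta^2). \tag{3.7}$$

As $w_i$ vanishes at $Y_i=0$ and $Y_i=1$, integration by parts yields

$$E[1_{E_i}w_i\,\partial_i\Delta]=-E[1_{E_i}\Delta\,\partial_iw_i]. \tag{3.8}$$

On $E_i$ the implicit function theorem gives $\partial_iT_\delta=O(n^{-1})$. Hence $\partial_i\{R(T_\delta)\}=O(n^{-1})$ and $\partial_i\{\nabla g(\sqrt nT_\delta)\}=O(n^{-1/2})$. It follows that

$$\partial_iw_i=\nabla g(\sqrt nT_\delta)'R(T_\delta)^{-1}I_i\,\partial_y(b\nabla\ell)(Y_i,Z_i,0)+O(n^{-1/2+\varepsilon}).$$

The integrands in (3.8) are bounded, so each $E_i$ may be replaced by $E_*$ at negligible cost. On $E_*$ the last display and (3.5) give $|\sum_i\partial_iw_i|\le Cn^{1/2+\varepsilon}$.

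Taking expectations in (3.7), and using $|\Delta|\le Cn\delta^2$, we find that $d_2(T,T_\delta)\le Cn^{1+\varepsilon}\delta^2$ apart from a negligible term. Lemma 3.3 completes the proof. ∎

## 4. EDGEWORTH EXPANSIONS

**Theorem 4.1:** *Let $\psi$ be equivariant and satisfy $B_0$–$B_4$ with exponent $\alpha$. Put $\gamma=\alpha/(1-\alpha)$. For all sufficiently small $a>0$ the following statements hold.*

*(i) The limits $Q_j=\lim_{\delta\to0}Q_{j,\delta}$ exist for $j<\gamma$. Let $T_n$ be any statistic which with overwhelming probability is a generalized root of (1.1) in $U_a$. Then for every $\beta<\gamma/2$*

$$\sup_A\Big|P(\sqrt nT_n\in A)-\int_A\phi_V\sum_{0\le j<\gamma}n^{-j/2}Q_j\Big|=O(n^{-\beta}), \tag{4.1}$$

*where $A$ runs over convex Borel sets. If $T_n$ is equivariant, $A$ may run over all Borel sets.*

*(ii) If $B_5$ also holds, the limits $Q_j$ exist for $j<2\gamma$. Let $T_n$ be any statistic which with overwhelming probability minimizes (1.2) on $\bar U_a$. Then for every $\beta<\gamma$*

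$$\Big\|\mathcal L(\sqrt nT_n)-\phi_V\sum_{0\le j<2\gamma}n^{-j/2}Q_j\Big\|_{TV}=O(n^{-\beta}). \tag{4.2}$$

Section 3 compares $T_n$ with a smoothed estimator whose bandwidth changes with $n$. To obtain coefficients free of $n$ we use a discrete form of an argument of Campanato (1964).

**Lemma 4.1:** *Let $\mu_n$ be a sequence in a Banach space. Let $\beta>0$, with $2\beta$ not an integer, and let $m>2\beta$. Suppose that for every large $l$ there is a polynomial $p_l(x)=\sum_{j\le m}c_{jl}x^j$ such that*

$$\|\mu_n-p_l(n^{-1/2})\|\le C2^{-l\beta}\qquad(2^l\le n\le2^{l+2}).$$

*Then $c_j=\lim_lc_{jl}$ exists for $j<2\beta$, and $\mu_n=\sum_{j<2\beta}c_jn^{-j/2}+O(n^{-\beta})$.*

*Proof.* The polynomial $p_{l+1}-p_l$ is $O(2^{-l\beta})$ at $x=n^{-1/2}$ for $2^{l+1}\le n\le2^{l+2}$. In the variable $2^{l/2}x$, we can choose $m+1$ of these points separated by a distance independent of $l$. Lagrange interpolation gives

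$$\|c_{j,l+1}-c_{jl}\|\le C2^{l(j/2-\beta)}.$$

For $j<2\beta$, summation gives convergence and $\|c_{jl}-c_j\|\le C2^{l(j/2-\beta)}$. For $j>2\beta$ it gives $\|c_{jl}\|\le C2^{l(j/2-\beta)}$. Substitution in $p_l(n^{-1/2})$ proves the lemma. ∎

*Proof of Theorem 4.1.* We may increase $\beta$ until $2\beta$ exceeds the largest integer below $\gamma$ in case (i), or below $2\gamma$ in case (ii). For each large $l$ choose any $\delta=\delta_l$ with

$$2^{(l-1)(1-\varepsilon)}\le N(\delta_l)\le2^{l(1-\varepsilon)}.$$

For $2^l\le n\le2^{l+2}$ the pair $(n,\delta_l)$ is admissible, and

$$n\delta_l^2=O\big(n^{-\gamma+\varepsilon/(1-\alpha)}\big). \tag{4.3}$$

Apply Theorem 2.1 with $L>\gamma$ and $m>2\gamma$, and put $p_l(x)=\sum_{j\le m}x^jQ_{j,\delta}\phi_{V_\delta}$. The coefficients of $n^{-j/2}Q_{j,\delta}$ are bounded. Thus the density $p_l(n^{-1/2})$ and its gradient are dominated by a multiple of one fixed normal density. Removing the centring $\theta_\delta=O(\delta^2)$ in (2.3) gives

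$$\|\mathcal L(\sqrt nT_\delta)-p_l(n^{-1/2})\|_{TV}=O(\sqrt n\,\delta^2+n^{-L}). \tag{4.4}$$

In case (ii), Theorem 3.1, (4.3) and (4.4) show that for sufficiently small $\varepsilon$

$$\|\mathcal L(\sqrt nT_n)-p_l(n^{-1/2})\|_{TV}=O(n^{-\beta}). \tag{4.5}$$

In case (i) we have $|T_n-T_\delta|\le2\delta$ with overwhelming probability. A fixed nonsingular normal distribution gives mass $O(d)$ to the points within $d$ of the boundary of a convex set, uniformly in the set (Bhattacharya and Ranga Rao 1976, section 3). Replacing $T_\delta$ by $T_n$ therefore costs $O(\sqrt n\,\delta+n^{-L})$ on convex sets. For small $\varepsilon$ this gives (4.5) in the supremum norm over those sets. If $T_n$ is equivariant, Lemma 3.3 bounds the cost in total variation by $O(n^{1/2+2\varepsilon}\delta+n^{-L})$.

Now apply Lemma 4.1 in the space of bounded functions on the relevant class of sets. It gives the expansion, with coefficients $c_j=\lim_lQ_{j,\delta_l}\phi_{V_{\delta_l}}$.

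On polynomials $Q$ of degree at most $3j$, the norms of $Q\phi_{V_\delta}$ are uniformly equivalent to the coefficient norm, because $V_\delta\to V$. Hence the $Q_{j,\delta_l}$ are bounded, and each limit point $Q_j$ satisfies $c_j=Q_j\phi_V$. So they converge. The $c_j$ are determined by the distributions of $T_n$ and do not depend on the choice of the $\delta_l$. Thus the convergence holds as $\delta\to0$.

The existence of the limits in (i) does not require a measurable root to be given. The smoothed root with $N=n^{1-\varepsilon}$ is within $C\delta_l$ of $T_{\delta_l}$ by Lemma 3.2(ii), and may take the place of $T_n$. ∎

**Corollary 4.1:** *Under the respective assumptions of Theorem 4.1, the expansion (1.3) holds for roots if $\alpha>k/(k+1)$, and for minimizers if $\alpha>k/(k+2)$. If $B_0$, $B_1$, $B_2$ and $B_4$ hold and $\psi$ is Lipschitz in $t\in D$, uniformly in $x$, it holds for every $k$.*

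*Proof.* The two inequalities are $\gamma>k$ and $2\gamma>k$. A Lipschitz function satisfies $B_3$ for every $\alpha<1$. ∎

## 5. EXAMPLES AND CONCLUSION

Consider first the two examples of Clarke (1986). Huber's Proposal 2 has

$$\psi_0(x)=(\chi(x),\ \chi(x)^2-b)',\qquad \chi(x)=\max\{-c,\min(c,x)\},$$

under the location and scale group. Take $F$ standard normal and $b=E\chi(X)^2$. Then $H$ is diagonal and nonsingular, and the derivatives of $\log f_s$ are polynomials in $x$. The score is bounded and uniformly Lipschitz in the parameter. On $(-c/2,c/2)$ the vectors $\psi_0'(x)=(1,2x)'$ span the plane, which gives $B_4$. So the local root has Edgeworth expansions of every order.

The same verification applies to Hampel's three part redescender for location at the normal distribution. The root nearest the median, a selection of the kind introduced by Clarke (1983), is equivariant when ties are broken to the left. It lies in $U_a$ with overwhelming probability. Its expansions therefore hold to every order in total variation.

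For a nonconvex criterion with a discontinuous score, take the regression model $Y=Z'\theta+e$. Let $Z$ be bounded with $EZZ'$ nonsingular, let $e$ be standard normal and independent of $Z$, and put

$$\rho((y,z),t)=\tfrac12\min\{(y-z't)^2,c^2\}.$$

Here $H=E[e^2;|e|\le c]\,EZZ'$ is positive definite. The score is bounded and $Eu^2\le Cd$, so $\alpha=1/2$. Condition $B_4$ holds with $\Gamma(y,z)=(cy/2,z)$. The odd polynomial $Q_1$ vanishes by symmetry. Thus the standardized local minimizer is within $O(n^{-\beta})$ of its normal limit in total variation, for every $\beta<1$.

The remaining example shows that the exponents are exact. For a real statistic, say that $T_n$ *has an expansion with remainder $o(n^{-\beta})$* if there are integrable functions $p_0,\dots,p_m$, of any form, such that

$$\sup_x\Big|P(\sqrt nT_n\le x)-\sum_{j=0}^mn^{-j/2}\int_{-\infty}^xp_j\Big|=o(n^{-\beta}).$$

In that case, for every smooth $f$ with integrable derivative, $Ef(\sqrt nT_n)$ is a polynomial in $n^{-1/2}$ plus $o(n^{-\beta})$.

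**Theorem 5.1:** *For every $\alpha\in(0,1)$ there is a problem with $r=1$ which satisfies $B_0$–$B_5$, in which $\psi(x,\cdot)$ is Hölder of order $\alpha$ on $D$ uniformly in $x$, and in which:*

*(i) the minimizer has no expansion with remainder $o(n^{-\gamma})$;*

*(ii) at least one of the smallest and largest roots has no expansion with remainder $o(n^{-\gamma/2})$.*

*Proof.* In this proof primes denote derivatives. Let $\omega_1=2$, $\omega_{j+1}=2^{\omega_j}$, and

$$w(t)=\sum_j\omega_j^{-1-\alpha}\sin\omega_jt .$$

Splitting the series at $\omega_j=1/d$ gives $|w'(t+d)-w'(t)|\le Cd^\alpha$.

Let $X=(Y,Z)$, with $Y$ standard normal and $Z$ independent and uniform on $\mathbb R/2\pi\mathbb Z$. The group $\mathbb R$ translates both coordinates. Put

$$\rho(x,t)=\tfrac12(t-y)^2+w(t-z),\qquad \psi(x,t)=t-y+w'(t-z).$$

Then $\lambda(t)=t$ and $f_s=\exp(sy-s^2/2)$. Condition $B_4$ holds with $\Gamma(y,z)=(y,z)$ and $h=-y$. The other conditions are immediate.

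Write $W(t)=\sum_iw(t-Z_i)$ and $G=\sum_iY_i$, so that $S(t)=nt+W'(t)-G$. The variables $K_j=n^{-1/2}|\sum_ie^{\mathrm i\omega_jZ_i}|$ have all moments bounded, uniformly in $j$ and $n$. So does $K=\sum_j\omega_j^{-\alpha}K_j$, and $\sup|W'|\le\sqrt nK$. In particular all roots lie in $U_a$ with overwhelming probability, so we may work with the global minimizer $T_n$.

*An identity for the minimizer.* Let $m(t)=nt^2/2+W(t)$, and let $\hat m$ be its greatest convex minorant. Put

$$g=m-\hat m,\qquad v(t)=\hat m'(t)-nt,\qquad e=g+\frac{(g')^2}{2n}.$$

Translating the quadratic changes it by an affine function. Hence $g$, $v$ and $e$ are periodic, and are stationary jointly with $W$. Note that $g'=W'-v$. The formula

$$\hat m'(t)=\sup_{s<t}\ \inf_{\tilde s>t}\frac{m(\tilde s)-m(s)}{\tilde s-s} \tag{5.1}$$

shows that $|v|\le\sqrt nK$.

Apart from a null set, $T_n\le t$ exactly when $G\le nt+v(t)$. By stationarity and independence, $nT_n$ has the distribution of $G-v(0)$.

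For $0<b<1$ let $\varphi(x)=-b^{-1}e^{-bx^2/2}$. This is the convolution of the standard normal density with a multiple $f$ of another centred normal density. Thus $Ef(\sqrt nT_n)=E\varphi(v(0)/\sqrt n)$.

On the other hand, $W'(0)$ is a sum of bounded, centred, independent and identically distributed variables. Fourier inversion and Taylor expansion of its characteristic function show that $E\varphi(W'(0)/\sqrt n)$ has an expansion in powers of $n^{-1/2}$ to every order. If (i) were false, then

$$D_n=E\varphi(W'(0)/\sqrt n)-E\varphi(v(0)/\sqrt n)$$

would be a polynomial in $n^{-1/2}$ plus $o(n^{-\gamma})$. We exclude this by showing that $D_n$ is negligible along one sequence, and at least $cn^{-\gamma}$ along another.

On each component interval of $\{g>0\}$ we have $v'=-n$, and $g$ vanishes at the endpoints. Elsewhere $g'=0$ almost everywhere. Integration by parts over a period therefore gives

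$$\int\varphi'(v/\sqrt n)\,g'/\sqrt n\;dt=\int\varphi''(v/\sqrt n)\,g\;dt .$$

By Taylor's formula,

$$\int\{\varphi(W'/\sqrt n)-\varphi(v/\sqrt n)\}\,dt=\int\Big\{\varphi''(v/\sqrt n)\,g+\varphi''(\zeta_t)\frac{(g')^2}{2n}\Big\}dt,$$

where $|\zeta_t|\le K$. Now $|\varphi''|\le1$ and $\varphi''(x)\ge1-3bx^2/2$. Taking expectations, we obtain

$$|D_n|\le Ee(0),\qquad D_n\ge Ee(0)-Cb\,\|e(0)\|_{L^2}, \tag{5.2}$$

with $C$ independent of $b$.

*An upper bound.* Suppose that $n\ge\omega_{j-1}^4$. Write $W=W_0+W_1$, where $W_0$ contains the frequencies below $\omega=\omega_j$. With overwhelming probability

$$\sup|W_0''|\le\sqrt n\,\omega_{j-1}K\le n/2. \tag{5.3}$$

Then $m-W_1$ is convex. Hence $g\le2\sup|W_1|$, and (5.1) gives $|g'|\le2\sup|W_1'|$. In all cases $e\le Cn$. Therefore, apart from a negligible term,

$$\|e(0)\|_{L^2}\le C(\sqrt n\,\omega^{-1-\alpha}+\omega^{-2\alpha}). \tag{5.4}$$

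Along $n=\omega_{j-1}^4$ we have $\omega=2^{n^{1/4}}$, so $D_n$ is negligible.

*A lower bound.* Now take $n=\lfloor c_0\omega^{2-2\alpha}\rfloor$, with $c_0$ small, and put $d=\pi/\omega$. For large $j$, (5.4) applies and gives $\|e(0)\|_{L^2}\le C\omega^{-2\alpha}$.

By convexity of $\hat m$,

$$g(0)\ge\xi_+-\tfrac12nd^2,\qquad \xi=W(0)-\tfrac12\{W(d)+W(-d)\}.$$

The $n$ independent summands of $\xi$ are centred and bounded by $C\omega^{-1-\alpha}$. By Parseval's identity their standard deviation is at least $\omega^{-1-\alpha}$. Comparison of the first, second and fourth absolute moments gives $E\xi_+\ge c\sqrt n\,\omega^{-1-\alpha}$.

For small $c_0$ it follows that $Ee(0)\ge Eg(0)\ge c_1\omega^{-2\alpha}$, with $c_1>0$. Choosing $b$ small in (5.2), we get $D_n\ge\tfrac12c_1\omega^{-2\alpha}$. Along this sequence $\omega^{-2\alpha}$ has the exact order $n^{-\gamma}$. This proves (i).

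*The extreme roots.* Let $T_n^-$ and $T_n^+$ be the smallest and largest roots, and keep the last choice of $n$ and $d$. If

$$W'(0)<G<W'(-d)-nd, \tag{5.5}$$

then $S(-d)>0>S(0)$, and so $T_n^-<0<T_n^+$.

Let $\xi$ now denote $(W'(-d)-W'(0)-nd)_+$. The same moment comparison gives, for small $c_0$,

$$E\xi\ge c\sqrt n\,\omega^{-\alpha},\qquad E\xi^2\le Cn\omega^{-2\alpha}.$$

At least half of this mean comes from $\{K\le K_*\}$, if $K_*$ is a large constant. On that event the conditional probability of (5.5), given the $Z_i$, is at least a constant times $\xi/\sqrt n$. Hence

$$P(T_n^-\le0)-P(T_n^+\le0)\ge c\,\omega^{-\alpha}\ge c_2n^{-\gamma/2}. \tag{5.6}$$

Along $n=\omega_{j-1}^4$, however, (5.3) gives $T_n^+-T_n^-\le4\sup|W_1'|/n\le C\omega_j^{-\alpha}$, which is negligible. Suppose that both roots had expansions with remainder $o(n^{-\gamma/2})$. Testing with smooth compactly supported functions along this sequence would show that their coefficients agree for all indices up to $\gamma$. That contradicts (5.6). ∎

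Appending $r-1$ independent normal means gives the same example in any dimension. Theorem 5.1 and Corollary 4.1 together prove (1.4), including the cases of equality.

Under conditions B, then, the question raised by Clarke has a quantitative answer for Edgeworth expansions. Expansions derived for smooth psi functions carry over to corners at every order. For rougher functions they carry over to an order fixed by $\alpha$ and by the way the root is chosen. That choice has no effect on the limiting distribution, but choosing by the criterion doubles the guaranteed exponent of accuracy. The proofs use equivariance to differentiate expectations and to pass to total variation, and no claim is made here for models without a group structure.

## 6. APPENDIX

The proof of Theorem 2.1 is preceded by two lemmas. For a nonempty set $b\subset\{1,\dots,r\}$ and a permutation $\sigma$, define

$$\chi(\xi,t)=Ee^{\mathrm i\xi'\psi_\delta(X,t)},\qquad \Omega_{b,\sigma}(\xi,t)=E\Big[e^{\mathrm i\xi'\psi_\delta(X,t)}\prod_{j\in b}\frac{\partial\psi_{\delta,j}}{\partial t_{\sigma(j)}}(X,t)\Big].$$

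Put $\Lambda=N^{(1+\varepsilon)/2}$. For admissible pairs, $1\le\Lambda\le n^{(1-\varepsilon^2)/2}$.

**Lemma 6.1:** *There is $c>0$ such that $|\chi(\xi,t)|\le1-c\min(|\xi|^2,1)$ for all $\xi$, all $t\in U_a$ and all $\delta\le\delta_0$.*

*Proof.* Let $e$ be a unit vector. By $B_4$, the variable $e'\partial_yh(Y,Z,0)$ is bounded, and its second moment is bounded away from zero uniformly in $e$. Moreover $\partial_yh$ is uniformly Lipschitz, and

$$\partial_y\psi_\delta(\Gamma(y,z),t)=\partial_yh(y,z,0)+O(|t|+\delta).$$

So, for a set of $z$ of probability at least $c_1$, there is an interval of $y$ of length $c_2$ on which

$$c_3\le|\partial_y\,e'\psi_\delta(\Gamma(y,z),t)|\le C .$$

Given such a $z$, the distribution of $e'\psi_\delta(\Gamma(Y,z),t)$ dominates a fixed multiple of a uniform distribution on an interval of length $c_2c_3$. The characteristic function of that uniform distribution obeys a bound of the required form. Averaging over $z$ and over the rest of $F$ proves the lemma. ∎

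**Lemma 6.2:** *Uniformly in $\xi$, in $t\in U_a$ and in $\delta\le\delta_0$, each partial derivative of $\chi$ is $O(1)$. Each partial derivative of $\Omega_{b,\sigma}$, including that of order zero, is $O(\Lambda^{2|b|-2})$ if $|b|\ge2$, and $O(\Lambda)$ if $|b|=1$. In the latter case $\Omega_{b,\sigma}=O(1+\Lambda|\xi|)$.*

*Proof.* Equivariance gives $\partial_t\psi_\delta(x,t)=(\partial_t\psi_\delta)(t^{-1}x,0)J(t)'$. Each expectation is therefore a combination, with fixed smooth coefficients, of expectations of functions of $t^{-1}X$. Differentiation in $\xi$ introduces factors bounded by powers of $C\Psi$. By Lemma 2.1, differentiation in $t$ requires only an $L^q$ bound for some $q>1$.

For $j\ge2$, Hölder's inequality, (2.2) and $B_3$ give

$$\big\|\Psi^m|\partial_t\psi_\delta|^j\big\|_{L^{1+\varepsilon/2}}\le C\big\||\partial_t\psi_\delta|^j\big\|_{L^{1+\varepsilon}}\le CN^{j-1/(1+\varepsilon)}\le C\Lambda^{2j-2}.$$

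Likewise $\|\Psi^m\partial_t\psi_\delta\|_{L^{3/2}}\le CN^{1/2}\le C\Lambda$. The last assertion follows because, for $|b|=1$, $\Omega_{b,\sigma}(0,t)$ is an entry of $\partial_t\lambda_\delta(t)$. ∎

*Proof of Theorem 2.1.* Let $G$ be independent of the sample and normal, with mean zero, covariance $n^{-2L-2}I$ and density $k$. Let $T^*$ solve $S_\delta(t)=G$ in $U_a$, with $T^*=0$ if there is not exactly one solution.

By Lemma 3.2(i) and (3.3), $T^*$ is almost equivariant, and $|T^*-T_\delta|\le2|G|/n$ with overwhelming probability. Lemma 3.3 gives

$$\|\mathcal L(T^*)-\mathcal L(T_\delta)\|_{TV}=O(n^{-L}).$$

It suffices to treat $T^*$.

Condition on a sample satisfying (3.1) and change variables. This shows that, apart from a signed measure of negligible total variation, $T^*$ has on $U_a$ the density

$$p(t)=E[k(S_\delta(t))\det\partial_tS_\delta(t)]. \tag{6.1}$$

The exceptional samples contribute negligibly to (6.1), because the second moment of the integrand is bounded by a power of $n$.

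Put $\eta=\varepsilon^2/12$ and $t=\theta_\delta+w/\sqrt n$. By Lemmas 3.1 and 3.2, applied with $\eta/2$, we need only consider $|w|\le n^\eta$.

Expand the determinant over permutations $\sigma$, and expand each row as a sum over observations. Group the terms by the partition $\pi$ of $\{1,\dots,r\}$ which records the rows that use the same observation. Independence gives

$$E[e^{\mathrm i\xi'S_\delta}\det\partial_tS_\delta]=\sum_{\sigma,\pi}\mathrm{sgn}(\sigma)\,\frac{n!}{(n-|\pi|)!}\,\chi^{\,n-|\pi|}\prod_{b\in\pi}\Omega_{b,\sigma}.$$

Fourier inversion of $k$ now yields

$$n^{-r/2}p(\theta_\delta+w/\sqrt n)=(2\pi)^{-r}\int\exp\big(-\tfrac12n^{-2L-3}|\zeta|^2\big)\,\Phi(n^{-1/2};\zeta,w)\,d\zeta, \tag{6.2}$$

where

$$\Phi(x;\zeta,w)=\sum_{\sigma,\pi}\mathrm{sgn}(\sigma)\prod_{l<|\pi|}(1-lx^2)\ \chi^{\,x^{-2}-|\pi|}\prod_{b\in\pi}x^{2|b|-2}\,\Omega_{b,\sigma},$$

and $\chi$ and $\Omega_{b,\sigma}$ are evaluated at $(x\zeta,\theta_\delta+xw)$.

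By Lemmas 6.1 and 6.2, the region $|\zeta|>n^\eta$ contributes to (6.2) at most a power of $n$ times $\exp(-cn^{2\eta})$. This is negligible.

For $|\zeta|,|w|\le n^\eta$, regard $x$ as a real variable with $|x|\le n^{-1/2}$, keeping $\delta$ fixed. Then $\chi$ is close to 1, and its powers are defined by the principal logarithm. The function $\log\chi$ and its first derivatives vanish at $(0,\theta_\delta)$. Hence

$$q(x)=x^{-2}\log\chi(x\zeta,\theta_\delta+xw)$$

is smooth through $x=0$. It satisfies

$$\mathrm{Re}\,q\le0,\qquad q(0)=-\tfrac12\zeta'\Sigma_\delta\zeta+\mathrm i\zeta'H_\delta w,\qquad |q^{(j)}(x)|\le C_jn^{(j+2)\eta}.$$

We have $|x|\Lambda n^\eta\le1$. By Lemma 6.2, each factor $x^{2|b|-2}\Omega_{b,\sigma}$ is bounded, and its $j$th derivative in $x$ is $O((\Lambda n^\eta)^j)$. It follows that

$$|\partial_x^j\Phi|\le C_j(\Lambda n^{3\eta})^j\qquad(j\ge0).$$

Since $n^{-1/2}\Lambda n^{3\eta}\le n^{-\varepsilon^2/4}$, Taylor's formula gives

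$$\Phi(n^{-1/2};\zeta,w)=e^{q(0)}\sum_{j=0}^mn^{-j/2}P_{j,\delta}(\zeta,w)+O\big(n^{-(m+1)\varepsilon^2/4}\big). \tag{6.3}$$

Here $P_{j,\delta}$ is a polynomial of degree at most $3j$, independent of $n$ and $\varepsilon$, with coefficients $O(\Lambda^j)$. It has the parity of $j$, because $\Phi(-x;-\zeta,-w)=\Phi(x;\zeta,w)$. At $x=0$ only the partition into single points contributes, so $P_{0,\delta}=\det H_\delta$.

Insert (6.3) in (6.2), and replace the first exponential factor in (6.2) by 1. For sufficiently large $m$ the resulting errors, integrated over $|\zeta|,|w|\le n^\eta$, are $O(n^{-L})$. The matrices $\Sigma_\delta$ are uniformly positive definite by Lemma 6.1, so the integrals of the main terms may be extended to all $\zeta$ at negligible cost. They then equal

$$(2\pi)^{-r}\int e^{q(0)}P_{j,\delta}(\zeta,w)\,d\zeta=\phi_{V_\delta}(w)\,Q_{j,\delta}(w).$$

This defines polynomials with the stated degree, parity and coefficient bounds, and $Q_{0,\delta}=1$. They are real, since changing the sign of $\zeta$ conjugates $\Phi$. The integrals of $\phi_{V_\delta}|Q_{j,\delta}|$ over $|w|>n^\eta$ are negligible, and (2.3) follows. ∎

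## REFERENCES

Almudevar, A., Field, C. and Robinson, J.: The density of multivariate M-estimates. Ann. Statist. 28, 275–297 (2000)

Bally, V. and Caramellino, L.: Asymptotic development for the CLT in total variation distance. Bernoulli 22, 2442–2485 (2016)

Bentkus, V., Bloznelis, M. and Götze, F.: A Berry–Esseen bound for M-estimators. Scand. J. Statist. 24, 485–502 (1997)

Bhattacharya, R.N. and Ghosh, J.K.: On the validity of the formal Edgeworth expansion. Ann. Statist. 6, 434–451 (1978)

Bhattacharya, R.N. and Ranga Rao, R.: Normal Approximation and Asymptotic Expansions. Wiley, New York (1976)

Campanato, S.: Proprietà di una famiglia di spazi funzionali. Ann. Scuola Norm. Sup. Pisa 18, 137–160 (1964)

Clarke, B.R.: Uniqueness and Fréchet differentiability of functional solutions to maximum likelihood type equations. Ann. Statist. 11, 1196–1205 (1983)

Clarke, B.R.: Nonsmooth analysis and Fréchet differentiability of M-functionals. Probab. Theory Related Fields 73, 197–209 (1986)

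Constantin, P., E, W. and Titi, E.S.: Onsager's conjecture on the energy conservation for solutions of Euler's equation. Comm. Math. Phys. 165, 207–209 (1994)

De Angelis, D., Hall, P. and Young, G.A.: Analytical and bootstrap approximations to estimator distributions in $L^1$ regression. J. Amer. Statist. Assoc. 88, 1310–1316 (1993)

Field, C.: Small sample asymptotic expansions for multivariate M-estimates. Ann. Statist. 10, 672–689 (1982)

Franguridi, G., Gafarov, B. and Wüthrich, K.: Bias correction for quantile regression estimators. arXiv:2011.03073 (2020)

Hájek, J.: A characterization of limiting distributions of regular estimates. Z. Wahrsch. Verw. Gebiete 14, 323–330 (1970)

Huber, P.J.: Robust estimation of a location parameter. Ann. Math. Statist. 35, 73–101 (1964)

Huber, P.J.: The behavior of maximum likelihood estimates under nonstandard conditions. Proc. Fifth Berkeley Symp. Math. Statist. Probab. 1, 221–233 (1967)

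Jensen, J.L. and Wood, A.T.A.: Large deviation and other results for minimum contrast estimators. Ann. Inst. Statist. Math. 50, 673–695 (1998)

Onsager, L.: Statistical hydrodynamics. Nuovo Cimento Suppl. 6, 279–287 (1949)

Pfanzagl, J.: Asymptotic expansions related to minimum contrast estimators. Ann. Statist. 1, 993–1026 (1973)

Phillips, P.C.B.: A shortcut to LAD estimator asymptotics. Econometric Theory 7, 450–463 (1991)

Portnoy, S.: Nearly root-n approximation for regression quantile processes. Ann. Statist. 40, 1714–1736 (2012)

Rosenthal, H.P.: On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. Israel J. Math. 8, 273–303 (1970)

Shao, Q.-M. and Zhang, Z.-S.: Berry–Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms. Bernoulli 28, 1548–1576 (2022)

Skovgaard, I.M.: On the density of minimum contrast estimators. Ann. Statist. 18, 779–789 (1990)
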